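# Sparse Learning of Transfer Operators as a Random Greedy Matching: Sharp Worst-Case Error, and Loss of the Drift under Uniform Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel estimates of transfer operators can be compressed by discarding snapshot pairs that are coherent with pairs already stored. The rule printed in Hou et al. (2023) tests states and successors separately, so the stored pairs form a matching. We analyze this rule for i.i.d. pairs, scanned in order, and smooth radial kernels on a cube. With projection weights, we show that the published sparsification bound fails. We replace it with a bound that is sharp in the worst case at fixed regularization: the error has the order of the largest mass that a marginal places in one exclusion ball. For joint densities that are positive and continuous, we also find the exact limit of the dictionary. With uniform weights and abundant data, the estimator then learns a volume-preserving chain, whatever the true dynamics. For equilibrium data from overdamped Langevin dynamics, the small-lag spectrum of this chain is that of reflected Brownian motion, independently of the potential.

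## 1. Introduction

The Koopman and Perron–Frobenius (PF) operators describe a nonlinear system through linear maps, and their leading eigenvalues reveal its slow time scales. In a reproducing kernel Hilbert space (RKHS), both can be estimated from snapshot pairs by way of covariance operators (Klus et al., 2020). Such estimates store every sample. A common remedy keeps a sample only when it differs enough from those already kept (Engel et al., 2004; Richard et al., 2009).

Hou et al. (2021; 2023) brought this idea to transfer operators. With $M$ samples, coherence parameter $\gamma$ and regularization $\varepsilon$, Hou et al. (2023, Theorem 1) state an error bound of order

$$\left(M^{-1/2}+\sqrt{1-\gamma^2}\right)\varepsilon^{-2},\tag{1}$$

provided that the sparse covariance estimate is positive semi-definite. Their weights come from an orthogonal projection, and weights of this kind can be negative (Karvonen et al., 2019). They therefore offer uniform weights as an alternative, at the price of an unspecified additional error. Later work by Hou et al. (2024) studies an online algorithm with a different compression criterion.

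We ask how small the sparsification error can be for either choice of weights. The answer depends on one feature of the rule. A pair is discarded when *either* its state or its successor is close to a stored one. Each small region can therefore be used only once as a state and once as a successor, and the dictionary is a random greedy matching.

For smooth radial kernels on $[0,1]^n$ and i.i.d. pairs scanned in order, we prove the following.

(a) With projection weights, (1) is false in general. At fixed $\varepsilon$, the sharp worst-case sparsification error is the concentration of the marginals at the exclusion radius. For marginal densities bounded in $L^p$, its order is $(1-\gamma)^{n(1-1/p)/2}$.

(b) For a positive continuous joint density, the dictionary obeys a law of large numbers, given by a system of differential equations. At saturation both marginals of the limit are uniform. Uniform weights are then inconsistent for every such system that does not preserve volume.

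(c) For overdamped Langevin dynamics in equilibrium, the chain learned with uniform weights has no drift in the small-lag limit. Its relaxation rates converge to the Neumann eigenvalues of the Laplacian.

The closest work to (a), beyond the papers above, concerns optimally weighted quadrature on independent nodes (Bach, 2017; Chatalic et al., 2022). There, one node cannot block another. Part (b) joins random sequential adsorption (Rényi, 1958; Penrose, 2001) with the differential equation approach to greedy matchings (Dyer et al., 1993; Wormald, 1995). Part (c) resembles the removal of a sampling density by normalizing a kernel (Coifman & Lafon, 2006; Marshall & Coifman, 2019; Wormell & Reich, 2021). In our setting the normalization is a side effect of discarding data, and it removes the quantity to be learned. We know of no earlier analysis of the matching that the rule produces.

Section 2 fixes the notation. Section 3 treats projection weights, and Sections 4 and 5 treat uniform weights. Section 6 compares two other coherence rules. Proofs are in the appendices.

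## 2. RKHS and Coherence-Based Sparsification

Let $\mathbb X=[0,1]^n$. The following assumption is in force throughout. Gaussian kernels satisfy it.

**Assumption 1.** *The kernel $\kappa(x,y)=k(|x-y|)$ is positive definite and infinitely differentiable on $\mathbb R^n\times\mathbb R^n$. The profile $k$ is positive and strictly decreasing, with $k(0)=1$. The RKHS $\mathcal H$, restricted to $\mathbb X$, is dense in $C(\mathbb X)$.*

Write $\phi(x)=\kappa(x,\cdot)$ and $\varphi(x,y)=\phi(x)\otimes\phi(y)$, the operator $f\mapsto f(y)\phi(x)$. Features of distinct points of $\mathbb X$ are linearly independent. For a pair $Z=(X,X^+)$ with law $\rho$ on $\mathbb X^2$, define

$$C_{XX}=\mathbb E\,\varphi(X,X),\qquad C_{X^+X}=\mathbb E\,\varphi(X^+,X),\qquad \mathcal P_\varepsilon=C_{X^+X}(C_{XX}+\varepsilon)^{-1}.$$

We take $0<\varepsilon\le1$. The data $Z_1,\dots,Z_M$ are i.i.d. with law $\rho$, and a tilde denotes a sample average. Operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$. Constants $c,C>0$ depend only on $\kappa$ and $n$, unless stated otherwise.

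Define the *exclusion radius* $h$ by $k(h)=\sqrt\gamma$. Since $k''(0)<0$, we have $h\asymp\sqrt{1-\gamma}$ as $\gamma\to1$. We always take $\gamma$ large enough that $h\le1/8$.

**Definition 1.** *Pairs $(x,y)$ and $(x',y')$ conflict if $|x-x'|<h$ or $|y-y'|<h$. A subset of the data is admissible if no two of its members conflict. The dictionary $\mathcal D_\gamma$ is built by scanning the data in order and retaining each pair that conflicts with no retained pair.*

Admissibility is exactly condition (11) of Hou et al. (2023), repeated in their Algorithm 1. The scan is the standard online construction of Richard et al. (2009). A packing argument gives $|\mathcal D_\gamma|\le Ch^{-n}$.

The sparse estimates are

$$\widehat C_{X^+X}=\sum_{(x_i,x_i^+)\in\mathcal D_\gamma}\alpha_i\varphi(x_i^+,x_i),\qquad \widehat C_{XX}=\sum_{(x_i,x_i^+)\in\mathcal D_\gamma}\beta_i\varphi(x_i,x_i),$$

and $\widehat{\mathcal P}_\varepsilon=\widehat C_{X^+X}(\widehat C_{XX}+\varepsilon)^{-1}$. *Projection weights* make each sum the orthogonal projection of the corresponding sample average onto the span of its terms. *Uniform weights* are $\alpha_i=\beta_i=1/|\mathcal D_\gamma|$.

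Cauchy–Schwarz gives $\|C_{X^+X}f\|\le\|C_{XX}^{1/2}f\|$, and hence $\|\mathcal P_\varepsilon\|\le1/(2\sqrt\varepsilon)$. We will use this together with the identity

$$\widehat C_{X^+X}-C_{X^+X}=(\widehat{\mathcal P}_\varepsilon-\mathcal P_\varepsilon)(\widehat C_{XX}+\varepsilon)+\mathcal P_\varepsilon(\widehat C_{XX}-C_{XX}).\tag{2}$$

## 3. Sparse PF Operator Learning with Projection Weights

The proof of (1) uses that every discarded pair is close to a retained pair in both coordinates; see step (b) of equation (51) in Hou et al. (2023). The rule ensures this in only one coordinate, and the gap cannot be repaired.

**Example 1.** Let $X$ and $X^+$ be independent and uniform on $\{a,b\}$, with $|a-b|>h$. Once all four pairs have appeared, the dictionary is $\{(a,a),(b,b)\}$ or $\{(a,b),(b,a)\}$. Then $\widehat C_{XX}=\widetilde C_{XX}$ is positive semi-definite, as the hypothesis of (1) requires.

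The operator $C_{X^+X}$ gives weight $1/4$ to each of four linearly independent tensors, and $\widehat C_{X^+X}$ omits two of them. By (2), $\liminf_M\|\widehat{\mathcal P}_\varepsilon-\mathcal P_\varepsilon\|$ is almost surely at least a positive constant that does not depend on $\gamma$. The bound (1) tends to zero as $M\to\infty$ and $\gamma\to1$.

The quantity that should replace $\sqrt{1-\gamma^2}$ is the concentration function

$$Q(h)=\sup_{x}\max\left\{\mathbb P(|X-x|<h),\ \mathbb P(|X^+-x|<h)\right\}.$$

Every law has $Q(h)\ge ch^n$. Our lower bound covers the full range of $Q$, up to constants, and its first part holds however the dictionary and weights are chosen. See Appendix A for the proof.

**Theorem 1.** *There is $h_0>0$ with the following property. For $h\le h_0$ and $h^n\le w\le1/2$, there is a law $\rho$ with $w\le Q(h)\le Cw$, whose marginal densities have $L^p$ norm at most $1+Cwh^{-n(1-1/p)}$ for all $p\in[1,\infty]$, such that almost surely:*

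*(i) For every $M$, every admissible subset and all real weights, $\|\widehat C_{X^+X}-C_{X^+X}\|\ge cw$.*

*(ii) If $h$ is below a threshold depending on $\varepsilon$, then $\mathcal D_\gamma$ with projection weights satisfies $\liminf_{M\to\infty}\|\widehat{\mathcal P}_\varepsilon-\mathcal P_\varepsilon\|\ge cw$.*

The joint law in this construction is singular, although its marginals have densities. The matching upper bound, proved in Appendix B, needs no assumption on $\rho$ and no positivity of the weights.

**Theorem 2.** *For every law $\rho$, the dictionary $\mathcal D_\gamma$ with projection weights satisfies*

$$\mathbb E\left[\|\widehat C_{X^+X}-C_{X^+X}\|_{\rm HS}+\|\widehat C_{XX}-C_{XX}\|_{\rm HS}\right]\le\psi:=C\left(Q(h)+M^{-1/2}\right).$$

*If $\delta\in(0,1)$ and $\psi\le\delta\varepsilon/2$, then with probability at least $1-\delta$,*

$$\|\widehat{\mathcal P}_\varepsilon-\mathcal P_\varepsilon\|\le\frac{2\psi}{\delta\,\varepsilon^{3/2}}.$$

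Hölder's inequality gives $Q(h)\le CLh^{n(1-1/p)}$ when both marginal densities have $L^p$ norm at most $L$. Taking $w=h^{n(1-1/p)}$ in Theorem 1 shows that the resulting rate is attained.

**Corollary 1.** *Fix $\varepsilon$, $\delta$, $p\in(1,\infty]$ and a sufficiently large $L$. Among laws whose marginal densities have $L^p$ norm at most $L$, the worst-case error of $\widehat{\mathcal P}_\varepsilon$, at confidence $1-\delta$ and as $M\to\infty$, has exact order $(1-\gamma)^{n(1-1/p)/2}$ as $\gamma\to1$.*

The rate $\sqrt{1-\gamma^2}$ is thus valid on this class exactly when $n(1-1/p)\ge1$. For bounded densities, the sparsification error is $O(1/|\mathcal D_\gamma|)$ in every dimension, which improves on (1) when $n\ge2$. We do not claim that the power of $\varepsilon$ in Theorem 2 is optimal.

## 4. The Limit of the Dictionary

Uniform weights reproduce the empirical law of the dictionary, so we now determine that law.

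**Assumption 2.** *The law $\rho$ has a continuous, strictly positive density on $\mathbb X^2$, also written $\rho$.*

The limit involves one function that depends only on $n$. Let points arrive in $\mathbb R^n\times[0,\infty)$ as a Poisson process of unit intensity. Accept a point if no previously accepted point lies within distance one. This is *random sequential adsorption* (RSA). Let $\Phi(u)$ be the probability that the origin is at distance greater than one from every point accepted by time $u$, and set

$$\Theta(u)=\int_0^u\Phi(s)\,ds,\qquad\theta=\Theta(\infty).$$

With $\omega_n$ the volume of the unit ball, $\Phi$ is nonincreasing, $\omega_n$-Lipschitz and at least $e^{-\omega_nu}$. The number $\Theta(u)$ is the intensity of the accepted points, so $\theta<\infty$ by packing.

Starting from $u=v=0$, solve

$$\partial_tu(x,t)=\int_{\mathbb X}\rho(x,y)\,\Phi(v(y,t))\,dy,\qquad \partial_tv(y,t)=\int_{\mathbb X}\rho(x,y)\,\Phi(u(x,t))\,dx.\tag{3}$$

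Since $\Phi$ is bounded and Lipschitz, there is a unique global solution in $C(\mathbb X)^2$. The functions $u$ and $v$ are local RSA clocks for states and successors. Each clock advances at a rate set by the space still free on the other side. Define

$$\rho_T(x,y)=\rho(x,y)\int_0^T\Phi(u(x,t))\,\Phi(v(y,t))\,dt.\tag{4}$$

**Theorem 3.** *Suppose Assumption 2 holds. Let $\gamma\to1$ and $Mh^n\to T\in(0,\infty]$. Then $h^n\sum_{z\in\mathcal D_\gamma}\delta_z$ converges weakly, in probability, to the measure with density $\rho_T$. For $T=\infty$, both marginal densities of the limit equal the constant $\theta$.*

The proof is in Appendix C. The case $T=\infty$ includes running the scan until it saturates. In that case $\rho^\circ=\rho_\infty/\theta$ is the transition density of a volume-preserving Markov chain. Let $\mathcal K^\circ f(x)=\int\rho^\circ(x,y)f(y)\,dy$ be its Koopman operator on $L^2(\mathbb X)$, and let $\mathcal P^\circ_\varepsilon$ be the regularized PF operator of the law $\rho^\circ$.

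**Corollary 2.** *Suppose Assumption 2 holds, and use uniform weights. As $\gamma\to1$ and $Mh^n\to\infty$, we have $\|\widehat{\mathcal P}_\varepsilon-\mathcal P^\circ_\varepsilon\|\to0$ in probability. The operator $\mathcal K^\circ$ is compact, and as $\varepsilon\to0$ the nonzero eigenvalues of $\mathcal P^\circ_\varepsilon$ converge to those of $\mathcal K^\circ$, with multiplicity. If the true transition kernel does not preserve volume, then*

$$\liminf_{\varepsilon\to0}\|\mathcal P^\circ_\varepsilon-\mathcal P_\varepsilon\|>0.$$

See Appendix D for the proof. The additional error of uniform weights, mentioned in footnote 2 of Hou et al. (2023), therefore does not vanish in this limit. Flattening the law of $X$ alone would be harmless as $\varepsilon\to0$. The rule also changes the conditional law of $X^+$ given $X$.

## 5. Sparse Learning of Stochastic Differential Equations

We next identify the learned chain for the dynamics

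$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t.\tag{5}$$

**Assumption 3.** *The potential $V$ is smooth on $\mathbb R^n$, $e^{-V}$ is integrable, and $\frac14|\nabla V|^2-\frac12\Delta V$ is bounded below. The law $\rho$ is that of the stationary pair $(X_0,X_\tau)$, conditioned on both points lying in $\mathbb X$.*

This law satisfies Assumption 2 and is symmetric. The associated operator $\mathcal K^\circ_\tau$ is then self-adjoint. List its positive eigenvalues as $1=\lambda_0(\tau)\ge\lambda_1(\tau)\ge\cdots$. Let $0=\nu_0<\nu_1=\pi^2\le\cdots$ be the Neumann eigenvalues of $-\Delta$ on $\mathbb X$.

**Theorem 4.** *Under Assumption 3, for all $f,g\in C^1(\mathbb X)$ and every $j\ge0$,*

$$\lim_{\tau\to0}\frac{\langle g,f-\mathcal K^\circ_\tau f\rangle_{L^2}}{\tau}=\int_{\mathbb X}\nabla f\cdot\nabla g\,dx,\qquad\lim_{\tau\to0}\frac{1-\lambda_j(\tau)}{\tau}=\nu_j.$$

The proof is in Appendix E. Neither limit depends on $V$.

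Hou et al. (2023, Section 8) estimate the drift by applying $(\mathcal K-\mathrm{id})/\tau$ to the coordinate functions. Take $f(x)=x_i$ in Theorem 4 and let $g$ vanish near the boundary. The right-hand side is zero, so this finite-difference drift of the learned chain tends to zero as a distribution in the interior of $\mathbb X$.

**Example 2.** Consider $dX_t=-\nabla V\,dt+\sqrt{2/\beta}\,dB_t$ with the quadruple-well potential $V(x)=(x_1^2-1)^2+(x_2^2-1)^2$, observed in equilibrium on $[-2,2]^2$. Its three slowest nonzero relaxation rates are exponentially small in $\beta$. After rescaling space and time, Theorem 4 shows that the learned rates converge to $\pi^2(j^2+l^2)/(16\beta)$, for integers $j,l\ge0$. These are the rates of the same system with the potential removed.

**Remark 1.** The limits are taken in order: first $\gamma\to1$ with $Mh^n\to\infty$, then $\varepsilon\to0$, and then $\tau\to0$.

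## 6. Other Coherence Rules

Two changes to Definition 1 are natural. Under the *joint rule*, pairs conflict when $\kappa(x,x')\kappa(y,y')>\gamma$. The proof of (1) is valid for this rule, but the dictionary can hold order $h^{-2n}$ pairs. Under the *state rule*, pairs conflict when $|x-x'|<h$, and the size remains $O(h^{-n})$.

**Proposition 1.** *(i) Theorem 2 holds for the state rule.*

*(ii) Suppose Assumption 2 holds, $\gamma\to1$ and $Mh^n\to\infty$. Under the state rule, the empirical law of the dictionary converges weakly in probability to $dx\,p(y|x)\,dy$, where $p$ is the true transition density.*

*(iii) Suppose Assumption 2 holds, $\kappa$ is Gaussian, $\gamma\to1$ and $Mh^{2n}\to\infty$. Under the joint rule, the empirical law of the dictionary converges weakly in probability to the uniform law on $\mathbb X^2$.*

See Appendix F for the proof. With uniform weights, the joint rule loses all information about the dynamics. Among the three rules, only the state rule recovers every transition density covered by Assumption 2.

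**Remark 2.** Some dictionary sizes reported in Hou et al. (2023, Section 9) appear too large for their printed rule, so those experiments may use the joint rule. We make no claim about the experiments.

## 7. Conclusions

Testing coherence separately on states and successors turns sparsification into a random greedy matching. For smooth radial kernels and i.i.d. data on a cube, this fixes the worst-case error of projection weights at the order of $Q(h)$. With uniform weights and a positive continuous density, it replaces the dynamics by a volume-preserving chain, which has no drift for equilibrium Langevin data at small lag. Testing only the states keeps the guarantee of Theorem 2 and removes this bias.

We have not determined the optimal power of $\varepsilon$ in Theorem 2. The small-lag limit for non-reversible data also remains open, since the tail estimate in Appendix E uses symmetry.

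## References

Bach, F. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 18, 2017.

Bourgain, J., Brezis, H., and Mironescu, P. Another look at Sobolev spaces. In *Optimal Control and Partial Differential Equations*. IOS Press, 2001.

Chatalic, A., Schreuder, N., Rosasco, L., and Rudi, A. Nyström kernel mean embeddings. In *ICML*, 2022.

Coifman, R. R. and Lafon, S. Diffusion maps. *Applied and Computational Harmonic Analysis*, 21, 2006.

DeVore, R., Petrova, G., and Wojtaszczyk, P. Greedy algorithms for reduced bases in Banach spaces. *Constructive Approximation*, 37, 2013.

Dyer, M., Frieze, A., and Pittel, B. The average performance of the greedy matching algorithm. *Annals of Applied Probability*, 3, 1993.

Engel, Y., Mannor, S., and Meir, R. The kernel recursive least-squares algorithm. *IEEE Transactions on Signal Processing*, 52, 2004.

Haussler, D., Littlestone, N., and Warmuth, M. K. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115, 1994.

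Hou, B., Bose, S., and Vaidya, U. Sparse learning of kernel transfer operators. In *Asilomar Conference on Signals, Systems, and Computers*, 2021.

Hou, B., Sanjari, S., Dahlin, N., Bose, S., and Vaidya, U. Sparse learning of dynamical systems in RKHS: An operator-theoretic approach. In *ICML*, 2023.

Hou, B., Sanjari, S., Dahlin, N., Koppel, A., and Bose, S. Nonparametric sparse online learning of the Koopman operator. arXiv:2405.07432, 2024.

Jacod, J. and Shiryaev, A. N. *Limit Theorems for Stochastic Processes*. Springer, 2003.

Karvonen, T., Kanagawa, M., and Särkkä, S. On the positivity and magnitudes of Bayesian quadrature weights. *Statistics and Computing*, 29, 2019.

Klus, S., Schuster, I., and Muandet, K. Eigendecompositions of transfer operators in reproducing kernel Hilbert spaces. *Journal of Nonlinear Science*, 30, 2020.

Marshall, N. F. and Coifman, R. R. Manifold learning with bi-stochastic kernels. *IMA Journal of Applied Mathematics*, 84, 2019.

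Penrose, M. D. Random parking, sequential adsorption, and the jamming limit. *Communications in Mathematical Physics*, 218, 2001.

Rényi, A. On a one-dimensional problem concerning random space filling. *Publ. Math. Inst. Hungar. Acad. Sci.*, 3, 1958.

Richard, C., Bermudez, J. C. M., and Honeine, P. Online prediction of time series data with kernels. *IEEE Transactions on Signal Processing*, 57, 2009.

Wendland, H. *Scattered Data Approximation*. Cambridge University Press, 2005.

Wormald, N. C. Differential equations for random processes and random graphs. *Annals of Applied Probability*, 5, 1995.

Wormell, C. L. and Reich, S. Spectral convergence of diffusion maps: Improved error bounds and an alternative normalization. *SIAM Journal on Numerical Analysis*, 59, 2021.

## A. Proof of Theorem 1

Let $b_1=e_1/4$ and $b_2=e_1/2$, where $e_1$ is the first coordinate vector. Take independent variables $U$ uniform on $\mathbb X$, $\xi$ uniform on $[0,h/(2\sqrt n)]^n$, and $B$ uniform on $\{b_1,b_2\}$. Set

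$$Z=\begin{cases}(U,U)&\text{with probability }1-w,\\ (\xi,B+\xi)&\text{with probability }w.\end{cases}$$

The bounds on $Q(h)$ and on the marginal densities follow directly.

• **Part (i).** Write $f\wedge g=f\otimes g-g\otimes f$. Diagonal pairs contribute self-adjoint terms, so

$$C_{X^+X}-C_{X^+X}^*=w\,\mathbb E\big[\phi(B+\xi)\wedge\phi(\xi)\big].$$

Any two off-diagonal pairs conflict, so an admissible subset contains at most one. Hence $\widehat C_{X^+X}-\widehat C_{X^+X}^*$ is a multiple of a single operator $\phi(b_j+\xi')\wedge\phi(\xi')$, with $|\xi'|\le h/2$.

As $h\to0$, the expectation above tends to $\frac12(\phi(b_1)+\phi(b_2))\wedge\phi(0)$. The single operator tends to $\phi(b_j)\wedge\phi(0)\ne0$, uniformly in $\xi'$. By linear independence, the first limit is not a multiple of the second. The distance from a point to the line through a nonzero vector is continuous in both. So for small $h$, the two antisymmetric parts differ by at least $2cw$ in norm, which proves (i).

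• **Part (ii).** The dictionary stops changing after finitely many samples. Almost surely, every relatively open ball of $\mathbb X$ receives diagonal pairs infinitely often. Therefore every $x\in\mathbb X$ is within $h$ of a state or a successor of the final dictionary.

At most one retained successor $y$ is not itself a retained state. If $|x-y|\le h$, then one of $x\pm3he_1$ lies in $\mathbb X$, at distance at least $2h$ from $y$. It follows that every point of $\mathbb X$ is within $4h$ of a retained state.

We use local polynomial reproduction (Wendland, 2005, Theorem 3.14). For nodes $x_i$ in a cube with sufficiently small fill distance $d$, and for each $x$ in the cube, there are coefficients $c_i(x)$ with three properties. They reproduce polynomials of degree at most $n$, satisfy $\sum_i|c_i(x)|\le C$, and vanish when $|x-x_i|>Cd$.

Taylor expansion of the smooth map $x\mapsto\varphi(x,x)$ then places every $\varphi(x,x)$ within $Ch^{n+1}$ of the span of the retained $\varphi(x_i,x_i)$. By the law of large numbers,

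$$\limsup_{M\to\infty}\|\widehat C_{XX}-C_{XX}\|\le Ch^{n+1}.$$

For small $h$, the operator $\widehat C_{XX}+\varepsilon$ is thus eventually invertible. Its norm is at most $2$, because $\|\widehat C_{XX}\|_{\rm HS}\le\|\widetilde C_{XX}\|_{\rm HS}\le1$. Now (2) and part (i) give

$$cw\le2\liminf_{M\to\infty}\|\widehat{\mathcal P}_\varepsilon-\mathcal P_\varepsilon\|+Ch^{n+1}\varepsilon^{-1/2}.$$

Since $w\ge h^n$, the last term is at most $cw/2$ for small $h$. ∎

## B. Proof of Theorem 2

Let $F(x,y)$ denote either $\varphi(y,x)$ or $\varphi(x,x)$. It is a smooth map from $\mathbb X^2$ to the unit sphere of the Hilbert–Schmidt operators.

Call a sequence of pairs *$\eta$-independent* if the image under $F$ of each term is at distance more than $\eta$ from the span of the earlier images. Let $N(\eta)$ be the largest length of such a sequence. The next bound uses the determinant argument of DeVore et al. (2013).

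**Lemma 1.** *For $0<\eta<1$, we have $N(\eta)\le C\eta^{-1/2}$.*

*Proof.* Divide $\mathbb X^2$ into $L^{2n}$ equal cubes, and use Taylor polynomials of degree less than $8n$ on each. This places $F(\mathbb X^2)$ within $\zeta=CL^{-8n}$ of a subspace of dimension at most an integer $D\le CL^{2n}$.

Consider the Gram matrix of an $\eta$-independent sequence of length $2D$. Its determinant exceeds $\eta^{4D}$. Its $D$ largest eigenvalues sum to at most $2D$, and the others sum to at most $2D\zeta^2$. The inequality of arithmetic and geometric means gives $\eta^{4D}<(4\zeta^2)^D$, so $\eta^2<2\zeta$. This is impossible for a suitable $L\le C\eta^{-1/(4n)}$. ∎

Call a pair $z$ *$k$-fragile* for a finite family if, after deleting some set of at most $k$ members, $F(z)$ is at distance more than $\eta$ from the span of the remaining images.

**Lemma 2.** *In any finite family, at most $(k+1)N(\eta)$ members are $k$-fragile for the other members.*

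*Proof.* Extract a maximal $\eta$-independent sequence and repeat on the remainder, $k+1$ times in all. A member that was never extracted is within $\eta$ of the span of each of these $k+1$ disjoint sequences. Deleting $k$ members leaves one of them intact. ∎

We now use a leave-one-out argument in the style of Haussler et al. (1994), with a resampling step to handle conflicts. Let $\mathcal V$ be the span of $F(\mathcal D_\gamma)$, and let $Z_0$ be a fresh sample.

Let $m$ be the largest integer in $[0,M]$ with $2Q(h)(m+1)\le1$, or $m=0$ if there is none. Then $1/(m+1)\le4Q(h)+1/M$. With $\chi=1+2\cdot3^n$, we claim that

$$\mathbb P\big(\operatorname{dist}(F(Z_0),\mathcal V)>\eta\big)\le\frac{e(\chi+1)N(\eta)}{m+1},\qquad 0<\eta<1.\tag{6}$$

This is trivial for $m=0$, so assume $m\ge1$. Call a member of a sample *isolated* if it conflicts with no other member. Every isolated member of $\mathbf Z=(Z_1,\dots,Z_m)$ belongs to $\mathcal D_\gamma$.

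Condition on $Z_0=z$. Let $q\le2Q(h)$ be the probability of a conflict with $z$, and let $J$ be the set of $j\le m$ for which $Z_j$ conflicts with $z$. Since $mq\le1-q$,

$$\frac{\mathbb P(|J|=k\mid z)}{\mathbb P(J=\emptyset\mid z)}=\binom mk\Big(\frac q{1-q}\Big)^k\le\frac1{k!}.\tag{7}$$

Form $\mathbf Z'$ by replacing each $Z_j$, $j\in J$, with a fresh sample conditioned not to conflict with $z$. Given $z$, the sample $\mathbf Z'$ is independent of $J$ and has the law of $\mathbf Z$ conditioned on $J=\emptyset$.

An open ball of radius $h$ contains at most $3^n$ points that are pairwise at least $h$ apart. Hence each original $Z_j$ conflicts with at most $2\cdot3^n$ isolated members of $\mathbf Z'$. From the isolated members of $\mathbf Z'$, delete those that conflict with an original $Z_j$, $j\in J$, and those with an index in $J$. This deletes at most $\chi|J|$ members, and every survivor is an isolated member of $\mathbf Z$.

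Consequently, if $\operatorname{dist}(F(z),\mathcal V)>\eta$, then $z$ is $\chi|J|$-fragile for the isolated members of $\mathbf Z'$. Use (7) and integrate over $z$. The left side of (6) is at most

$$\sum_{k\ge0}\frac1{k!}\,\mathbb P\big(Z_0\text{ is isolated in }(Z_0,\dots,Z_m)\text{ and }\chi k\text{-fragile for the other isolated members}\big).$$

By exchangeability and Lemma 2, the $k$-th probability is at most $(\chi k+1)N(\eta)/(m+1)$. Summing over $k$ proves (6).

Integrating (6) over $\eta$ and using Lemma 1 gives

$$\mathbb E\operatorname{dist}(F(Z_0),\mathcal V)\le C\big(Q(h)+1/M\big).$$

Let $\overline F$ and $\widetilde F$ be the mean and the sample average of $F$, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. Then

$$\|\Pi\widetilde F-\overline F\|_{\rm HS}\le\|\widetilde F-\overline F\|_{\rm HS}+\int\operatorname{dist}(F(z),\mathcal V)\,d\rho(z).$$

The first term has expectation at most $M^{-1/2}$. Applying this to both choices of $F$ proves the first assertion.

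By Markov's inequality, the two errors sum to at most $\psi/\delta\le\varepsilon/2$ with probability at least $1-\delta$. On that event $\|(\widehat C_{XX}+\varepsilon)^{-1}\|\le2/\varepsilon$, and (2) gives the second assertion. ∎

## C. Proof of Theorem 3

In this appendix, constants may depend on $\rho$ and on a finite time horizon. The *free set* of a configuration consists of the points at distance greater than the exclusion radius from all its members.

Let $\Psi(u)$ be the probability that the free set of standard RSA at time $u$ meets the open unit ball. Then

$$\Psi(u)\to0\quad\text{as }u\to\infty.\tag{8}$$

Indeed, by packing, the free part of that ball is an open set that changes only finitely often. If it stayed nonempty, it would eventually contain a fixed ball with rational center and radius. Almost surely every such ball receives arrivals at arbitrarily late times. One of them would be accepted, which is a contradiction.

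The following is the standard localization argument for RSA; compare Penrose (2001).

**Lemma 3.** *Let $r$ be continuous and positive on $\mathbb X\times[0,T]$. Run RSA with radius $h$ on a Poisson process of intensity $h^{-n}r$, and let $\overline F_t\subset\mathbb X$ be its free set. Put $u(x,t)=\int_0^tr(x,s)\,ds$. As $h\to0$, for every bounded measurable $f$ and every interior point $x$,*

$$\int_{\overline F_t}f\,dx\to\int_{\mathbb X}f\,\Phi(u(\cdot,t))\,dx\ \text{ in }L^2(\mathbb P),\qquad\mathbb P\big(\overline F_t\cap B(x,h)\ne\emptyset\big)\to\Psi(u(x,t)).$$

*Proof.* Both the event $x\in\overline F_t$ and the second event are determined by the accepted points in $B(x,2h)$. Consider chains of arrivals that start in this ball, go backward in time, and have steps shorter than $h$. The expected number of chains with $k$ points is at most $2^n(\omega_n\|r\|_\infty T)^k/k!$.

Outside an event of this probability, both events are determined by the arrivals in $B(x,(k+2)h)$. After rescaling by $1/h$, these arrivals converge in total variation to a Poisson process of intensity $r(x,s)$. That process is a time change of the standard one. For distinct points $x$ and $x'$, the two balls are eventually disjoint.

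Let $h\to0$ and then $k\to\infty$. This gives the second limit. It also shows that the indicators of $x\in\overline F_t$ have limiting means $\Phi(u(x,t))$ and vanishing covariances at distinct points. Dominated convergence gives the first limit. ∎

• **Step 1: the clocks diverge.** By (3) and (4), the marginal densities of $\rho_T$ are $\Theta(u(\cdot,T))$ and $\Theta(v(\cdot,T))$. In particular, their integrals agree.

Put $I(t)=\int_0^t\int\Phi(v(y,s))\,dy\,ds$. Since $\rho$ is bounded above and below, $cI(t)\le u(x,t)\le CI(t)$. Suppose $I$ is bounded. Then $u$ is bounded, so $\partial_tv$ is bounded below by a positive constant and $\int\Theta(v)\to\theta$. But $\int\Theta(u)\le\Theta(\sup u)<\theta$, a contradiction.

Thus $u\to\infty$ uniformly, and by the same argument $v\to\infty$ uniformly. Both marginal densities of $\rho_\infty$ equal $\theta$.

• **Step 2: coupling over a finite horizon.** Let the pairs arrive at the times of a Poisson process of rate $h^{-n}$. Let $A_t$ and $A_t^+$ be the retained states and successors, with free sets $F_t,F_t^+\subset\mathbb X$. Almost surely, an arrival $(x,y)$ is retained exactly when $x\in F_{t-}$ and $y\in F^+_{t-}$. Define

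$$\mu(x)=\int_{\mathbb X}\rho(x,y)\,dy,\qquad R_t(x)=\int_{F^+_{t-}}\rho(x,y)\,dy,\qquad r_t(x)=\partial_tu(x,t).$$

Both $R_t$ and $r_t$ lie between $0$ and $\mu$. Using additional independent randomness, *mark* an arrival $(x,y)$ with probability

$$\min\{1,r_t(x)/R_t(x)\}\ \text{ if }y\in F^+_{t-},\qquad\frac{(r_t(x)-R_t(x))_+}{\mu(x)-R_t(x)}\ \text{ otherwise}.$$

A vanishing denominator concerns only a set of arrivals with zero intensity.

The states of marked arrivals have the deterministic intensity $h^{-n}r_t(x)$. A point process with a deterministic, absolutely continuous compensator is Poisson (Jacod & Shiryaev, 2003, Theorem II.4.8). Run RSA with radius $h$ on these states, and call the accepted and free sets $\overline A_t$ and $\overline F_t$. Construct $\overline A_t^+$ and $\overline F_t^+$ symmetrically. Lemma 3 applies to both, with clocks $u$ and $v$.

An arrival enters exactly one of $A$ and $\overline A$ in only two cases. Either its state lies in $F\triangle\overline F$, or exactly one of the conditions "marked" and "$y\in F^+$" holds. The second case has intensity $h^{-n}|R_t-r_t|$. Therefore

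$$h^n\,\mathbb E|A_t\triangle\overline A_t|\le\int_0^t\mathbb E\left[C\operatorname{vol}(F_s\triangle\overline F_s)+\|R_s-r_s\|_{L^1}\right]ds.$$

We bound the integrand using

$$\operatorname{vol}(F_s\triangle\overline F_s)\le\omega_nh^n|A_s\triangle\overline A_s|$$

and, for almost every $s$,

$$|R_s(x)-r_s(x)|\le C\operatorname{vol}(F_s^+\triangle\overline F_s^+)+\left|\int\rho(x,y)\big(\mathbf 1_{\overline F_s^+}(y)-\Phi(v(y,s))\big)dy\right|.$$

The last term is bounded and tends to zero in mean by Lemma 3. Add the symmetric inequality for successors and apply Gronwall's lemma. For every finite $T$,

$$h^n\,\mathbb E\big[|A_T\triangle\overline A_T|+|A_T^+\triangle\overline A_T^+|\big]\to0.\tag{9}$$

• **Step 3: the limit over a finite horizon.** Let $f$ be continuous on $\mathbb X^2$. The sum $h^n\sum f(z)$ over pairs retained by time $T$ has compensator

$$\int_0^T\int_{F_t\times F_t^+}f\rho\,dx\,dy\,dt.$$

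It differs from this compensator by a martingale with variance $O(h^n)$. Approximate $f\rho$ uniformly by finite sums of products $f_1(x)f_2(y)$. By (9) and Lemma 3, the compensator converges in probability to $\int f\rho_T$.

• **Step 4: late arrivals.** States retained after time $T$ lie in $F_T$, and their balls of radius $h/2$ are disjoint. At least a fraction $2^{-n}$ of each ball lies in $\mathbb X$. If $L_T$ is the number of these states, then

$$h^nL_T\le C_n\operatorname{vol}\{x\in\mathbb X:F_T\cap B(x,h)\ne\emptyset\},$$

where $C_n$ depends only on $n$. Replacing $F_T$ by $\overline F_T$ changes this volume by at most $\omega_n(2h)^n|A_T\triangle\overline A_T|$. By (9) and Lemma 3,

$$\limsup_{h\to0}h^n\,\mathbb EL_T\le C_n\int_{\mathbb X}\Psi(u(x,T))\,dx.$$

The right side tends to zero as $T\to\infty$, by (8) and Step 1.

Finally, the dictionary only grows. If $Mh^n\to T<\infty$, then with probability tending to one it lies between the Poisson dictionaries at times $T-\delta$ and $T+\delta$. Step 3 and continuity of $\rho_T$ in $T$ give the result. If $Mh^n\to\infty$, then with probability tending to one it contains the Poisson dictionary at any fixed time. Steps 3 and 4 give the result in that case. ∎

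## D. Proof of Corollary 2

The empirical law of the dictionary converges weakly to $\rho^\circ$ by Theorem 3. Since $\varphi$ is continuous on a compact set, both covariance estimates converge in Hilbert–Schmidt norm. They define $\widehat{\mathcal P}_\varepsilon$ continuously, because $\widehat C_{XX}$ is positive semi-definite. This proves the first assertion.

The kernel $\rho_T/\theta$ is continuous, so it defines a compact operator. The marginal densities of the nonnegative kernel $\rho_\infty-\rho_T$ tend to zero uniformly, by Step 1 of Appendix C. Schur's test shows that $\mathcal K^\circ$ is a norm limit of compact operators.

Let $S:\mathcal H\to L^2(\mathbb X)$ be the restriction map, and put $G_\varepsilon=SS^*(SS^*+\varepsilon)^{-1}$. The map $S$ has dense range, so $G_\varepsilon\to\mathrm{id}$ strongly. Hence $G_\varepsilon\mathcal K^\circ\to\mathcal K^\circ$ in norm. The operator

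$$(\mathcal P^\circ_\varepsilon)^*=(S^*S+\varepsilon)^{-1}S^*\mathcal K^\circ S$$

has the same nonzero eigenvalues as $G_\varepsilon\mathcal K^\circ$, with multiplicity. These therefore converge to the nonzero eigenvalues of $\mathcal K^\circ$.

For $f\in\mathcal H$, the formula also gives $(\mathcal P^\circ_\varepsilon)^*f\to\mathcal K^\circ f$ in $L^2(\mathbb X)$. The same argument with the true marginal, whose density is bounded above and below, gives $\mathcal P_\varepsilon^*f\to\mathcal Kf$. Here $\mathcal K$ is the true Koopman operator.

If $\mathcal K$ does not preserve volume, then $\mathcal Kf\ne\mathcal K^\circ f$ for some $f\in\mathcal H$, by density. Since $\|S\|\le1$, the last assertion follows. ∎

## E. Proof of Theorem 4

Constants may now depend on $V$. Put $\mu=e^{-V}$ and $g_\tau(z)=(4\pi\tau)^{-n/2}e^{-|z|^2/4\tau}$. Multiplying $\rho$ by a constant rescales time in (3) and leaves $\rho_\infty$ unchanged. By the ground-state transform and the Feynman–Kac formula, we may therefore take

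$$\rho(x,y)=\sqrt{\mu(x)\mu(y)}\;g_\tau(x-y)\,e_\tau(x,y).\tag{10}$$

Here $e_\tau$ is the expectation of $\exp(-\int_0^\tau W)$ along a Brownian bridge from $x$ to $y$, and $W=\frac14|\nabla V|^2-\frac12\Delta V$. The function $W$ is bounded below and locally bounded. The bridge stays in a fixed compact set with probability tending to one. Hence $e_\tau\to1$ uniformly on $\mathbb X^2$.

Symmetry and uniqueness in (3) give $u=v=:u_\tau$. Write $w_\tau=\Phi(u_\tau)$ and define

$$\mathcal E_{\tau,T}(f)=\frac1{2\tau\theta}\iint(f(x)-f(y))^2\rho_T(x,y)\,dx\,dy.$$

Both marginals of $\rho^\circ$ are uniform, so $\mathcal E_\tau(f):=\mathcal E_{\tau,\infty}(f)$ equals $\langle f,f-\mathcal K_\tau^\circ f\rangle/\tau$.

• **Step 1: finite horizons.** Let $u_0$ solve $\partial_tu_0=\mu\,\Phi(u_0)$ from zero. Then $u_0\to\infty$ uniformly as $t\to\infty$.

The integral operators with kernel (10) are uniformly bounded on $L^1$ and $L^\infty$. They converge strongly on $L^1$ to multiplication by $\mu$. Gronwall's lemma gives $u_\tau\to u_0$ in $L^1(\mathbb X)$, uniformly for $t\le T$.

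For $y=x+\sqrt\tau z\in\mathbb X$, set

$$D_\tau f(x,z)=\frac{f(y)-f(x)}{\sqrt\tau},\qquad\Gamma_{\tau,T}(x,z)=\frac{\rho_T(x,y)}{g_\tau(x-y)},$$

and set both to zero when $y\notin\mathbb X$. With $dm=g_1(z)\,dz\,dx$,

$$\mathcal E_{\tau,T}(f)=\frac1{2\theta}\int(D_\tau f)^2\,\Gamma_{\tau,T}\,dm.$$

For fixed $T$, the weights $\Gamma_{\tau,T}$ are uniformly bounded. They are also bounded below by a positive constant where $y\in\mathbb X$, since $u_\tau\le Ct$. They converge in $m$-measure to

$$\Gamma_T(x)=\mu(x)\int_0^T\Phi(u_0(x,t))^2\,dt=\Theta(u_0(x,T)),$$

which increases uniformly to $\theta$ as $T\to\infty$. The density $g_1$ has covariance $2\,\mathrm{id}$. So for $f\in C^1(\mathbb X)$,

$$\mathcal E_{\tau,T}(f)\to\frac1\theta\int\Gamma_T\,|\nabla f|^2\,dx.\tag{11}$$

• **Step 2: the tail.** Pairs retained late have little mass, but we must exclude long jumps among them. Pointwise, $|z|^2g_\tau(z)\le C\tau g_{2\tau}(z)$. By the Fourier transform, $\langle a,g_{2\tau}*a\rangle\le\langle a,g_\tau*a\rangle$ for every $a\in L^2(\mathbb R^n)$.

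Apply these facts to the nonnegative function $a=\sqrt\mu\,w_\tau(\cdot,t)\mathbf 1_{\mathbb X}$. For small $\tau$ and every $t$, they give

$$\iint|x-y|^2\rho(x,y)\,w_\tau(x,t)w_\tau(y,t)\,dx\,dy\le C\tau\iint\rho(x,y)\,w_\tau(x,t)w_\tau(y,t)\,dx\,dy.$$

Integrating over $t>T$ yields

$$0\le\mathcal E_\tau(f)-\mathcal E_{\tau,T}(f)\le C\|\nabla f\|_\infty^2\int\big(\theta-\Theta(u_\tau(x,T))\big)\,dx,$$

with $C$ independent of $T$. Let $\tau\to0$ and then $T\to\infty$. Together with (11), this gives $\mathcal E_\tau(f)\to\int|\nabla f|^2$. Polarization proves the first assertion.

• **Step 3: compactness and a lower bound.** We adapt the argument of Bourgain et al. (2001). Suppose that $\|f_\tau\|_{L^2}$ and $\mathcal E_\tau(f_\tau)$ are bounded along a sequence $\tau\to0$. The lower bound on $\Gamma_{\tau,1}$ shows that $D_\tau f_\tau$ is bounded in $L^2(m)$.

The Neumann heat kernel of $\mathbb X$ is at most $Cg_\tau(x-y)$ for $\tau\le1$. This follows from the method of images, since no reflected image of $y$ is closer to $x$ than $y$ is. For orthonormal Neumann eigenfunctions $\psi_j$, we obtain

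$$\sum_j\frac{1-e^{-\tau\nu_j}}{\tau}\,\langle f_\tau,\psi_j\rangle^2\le C.$$

A subsequence therefore converges in $L^2$ to some $f\in H^1(\mathbb X)$.

Test against smooth functions with compact support in $(0,1)^n\times\mathbb R^n$, and move the difference quotient onto the test function. This shows that $D_\tau f_\tau\rightharpoonup z\cdot\nabla f$ in $L^2(m)$. By Step 1, also $\Gamma_{\tau,T}^{1/2}D_\tau f_\tau\rightharpoonup\Gamma_T^{1/2}\,z\cdot\nabla f$. Weak lower semicontinuity, followed by $T\to\infty$, gives

$$\liminf\mathcal E_\tau(f_\tau)\ge\int|\nabla f|^2\,dx.\tag{12}$$

• **Step 4: eigenvalues.** Apply the min–max principle to the span of $\psi_0,\dots,\psi_j$. By the first assertion, $\lambda_j(\tau)$ exists for small $\tau$, and $\limsup(1-\lambda_j(\tau))/\tau\le\nu_j$.

For the reverse inequality, take a sequence along which $(1-\lambda_j(\tau))/\tau$ converges to its lower limit $\ell$. Choose orthonormal eigenfunctions for $\lambda_0(\tau),\dots,\lambda_j(\tau)$. By Step 3, a subsequence of them converges to an orthonormal family with members in $H^1(\mathbb X)$. By (12), every unit vector in its span has $\int|\nabla f|^2\le\ell$. The min–max principle gives $\nu_j\le\ell$. ∎

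## F. Proof of Proposition 1

• **Part (i).** Appendix B uses two properties of the symmetric conflict relation. A fixed pair conflicts with a random one with probability at most $2Q(h)$. It also conflicts with at most $2\cdot3^n$ members of any conflict-free family. Both hold for the state rule.

• **Part (ii).** The retained states are now RSA on a Poisson process of intensity $h^{-n}\mu(x)$, where $\mu(x)=\int\rho(x,y)\,dy$. Lemma 3 applies directly, with $u=t\mu(x)$. Step 3 of Appendix C, with $F_t^+=\mathbb X$, gives the limiting density

$$\rho(x,y)\int_0^T\Phi(t\mu(x))\,dt=\Theta(T\mu(x))\,p(y|x).$$

Step 4 of that appendix extends this to $T=\infty$, where the density is $\theta\,p(y|x)$.

• **Part (iii).** For a Gaussian kernel, pairs conflict under the joint rule exactly when their distance in $\mathbb R^{2n}$ is less than $h'=\sqrt2\,h$. The dictionary is therefore RSA on $\mathbb X^2$. Let the pairs arrive at rate $(h')^{-2n}$. Lemma 3 and Steps 3 and 4 of Appendix C apply in dimension $2n$, with no coupling needed. They give the limiting density $\Theta_{2n}(T\rho(x,y))$, where $\Theta_{2n}$ is the analogue of $\Theta$ in that dimension. For $T=\infty$, this density is constant. ∎
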